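# THE EXACT RISK OF FEATURE-BAGGED FORWARD SELECTION: BOUNDED MTRY IN PROPORTIONAL GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized forward selection is a linear counterpart of the random forest. Each fit uses a subsample of the rows and repeatedly adds the best of `mtry` random features, and the fits are averaged. We determine the limiting test risk of this ensemble in a Gaussian linear model when the numbers of observations, features and steps grow proportionally, below interpolation. Features form independent groups of fixed size with any nonsingular within-group correlation, and group signals are i.i.d. with a finite fourth moment. The budget `mtry` may vary with depth but must stay bounded. The limit holds for every ensemble size and is given by a one-group Brownian selection process and an overlap equation, each with a unique solution. For independent features, no row subsampling and tuned depth, we deduce a crossover for the infinite ensemble. Smaller budgets are strictly better at sufficiently low signal-to-noise ratio (SNR), while large budgets beat budget one when a signal of fixed strength is sufficiently sparse.

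## 1 INTRODUCTION

The risk of a feature-bagged predictor is the risk of one randomized fit minus the diversity that averaging removes (Krogh & Vedelsby, 1994). Anonymous (2027) turns this identity into an SNR boundary and extends it to completed recursive fits. The recursive boundary involves two quantities, the cumulative restriction cost and the terminal diversity, which are defined there but not evaluated theoretically. Explicit budget orderings are obtained for a single search.

We compute the risk of one fit and the terminal diversity for a recursion with linearly many adaptive searches. The procedure is the randomized forward selection of Mentch & Zhou (2020), with rows sampled without replacement.

The main obstacle is the dependence between two fits on the same data. Each selection changes every later score, and the two fits share many features but add them in different orders. Gaussian conditioning describes algorithms that make a bounded number of matrix–vector products, whereas forward selection makes order $n$ of them. Naive discretization does not close this gap. A score error $\epsilon$ can change a fraction $\epsilon$ of the selections, which creates a new score error of order $\sqrt\epsilon$.

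**Contributions.** First, we derive the limiting risk for every ensemble size, row fraction and bounded piecewise-constant budget schedule in the model of Section 2.1 (Theorem 3.2).

Second, we introduce a way around the discretization problem. A simulator with boundedly many matrix–vector products reproduces both selection paths exactly when it receives a short list of corrections. Its Gaussian identities fail with exponentially small probability, at a rate independent of the number of products. They therefore hold for all short lists simultaneously.

Third, for independent features without row subsampling, we prove that the preferred budget depends on the SNR even after depth is tuned (Corollary 4.1).

Budgets that grow with the dimension, including $\sqrt p$, $p/3$ and full search, are not covered.

### 1.1 Related work

Mentch & Zhou (2020) found empirically that small budgets help at low SNR. LeJeune et al. (2020) obtained the exact risk for nonadaptive random subsets, which is budget one here. The closest adaptive analysis is Chen et al. (2026), who treat orthogonal designs and name correlated designs as an open direction. Under orthogonality a selection never changes the other scores. Ma & Sun (2026) bound the feature instability of the same ensemble. Koriyama et al. (2024) derive exact risks and a contractive overlap equation for bagged convex estimators. Our overlap equation is an operator analogue of theirs.

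Fletcher & Rangan (2012) observed that the scores of unused features in orthogonal matching pursuit are samples of a Brownian motion. Our conditioning step is that of Bolthausen (2014) and Bayati & Montanari (2011), in a form close to Yang (2020). Union bounds over short descriptions are familiar from adaptive data analysis (Dwork et al., 2015). Ben Arous & Guionnet (1995) compare disordered dynamics at exponential scale.

**Notation and roadmap.** For vectors indexed by observations or features, $\langle a,b\rangle=a^\top b/n$ and $\|a\|^2=\langle a,a\rangle$. The Euclidean norm is $|\cdot|$. Constants $c,C>0$ may depend on the model and the schedule. Sections 2 and 3 describe one fit and the ensemble, and Section 4 compares budgets. Proofs are in the appendix.

## 2 LIMIT THEORY FOR ONE RECURSIVE SEARCH

### 2.1 Grouped design and randomized search

Fix linearly independent unit vectors $\phi_1,\dots,\phi_d\in\mathbb R^d$ and let $p=dJ$. Let $X\in\mathbb R^{n\times(p+1)}$ have independent $N(0,1/n)$ entries. Its first $p$ columns form blocks $X_1,\dots,X_J$ of width $d$, and the observed features are $X_j\phi_\ell$. Thus each group has correlation matrix $(\phi_\ell^\top\phi_{\ell'})$. The last column is unobserved noise. The response is

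$$y=X\beta^+,\qquad \beta^+=(\beta_1,\dots,\beta_J,\sigma\sqrt n),\qquad\sigma>0. \tag{1}$$

The $\beta_j\in\mathbb R^d$ are i.i.d. with law $\nu$, independent of $X$, and $\mathbb E|\beta_j|^4<\infty$. Assume

$$p/n\to\delta\in(0,\infty),\qquad \rho\in(0,1],\qquad 0<\theta<\min(\rho,\delta). \tag{2}$$

Fix a positive integer-valued step function $m(t)$ on $[0,\theta]$ with finitely many pieces.

A *run* draws $\lfloor\rho n\rfloor$ rows uniformly and makes $K=\lfloor\theta n\rfloor$ steps. At step $k$ it samples $m(k/n)$ inactive features uniformly without replacement. It adds the one that most reduces the least-squares loss on its rows, and refits. Write the fit as $X\hat\beta$, with last coordinate of $\hat\beta$ zero.

Let $\bar\beta_B$ average $B$ independent runs on the same data, and let $\bar\beta_\infty$ be their conditional mean. With $\mathcal D=(X,\beta^+)$, the test mean-squared error, including noise, is

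$$\mathcal R(\bar\beta_B\mid\mathcal D)=\mathbb E\{\|\beta^+-\bar\beta_B\|^2\mid\mathcal D\}.$$

### 2.2 The one-group process

For $S\subseteq[d]$, let $P_S$ project onto $\operatorname{span}\{\phi_\ell:\ell\in S\}$. For $\ell\notin S$, let $q_{S,\ell}$ be the unit vector along $(I-P_S)\phi_\ell$.

Take $\beta\sim\nu$ and an independent standard Brownian motion $W$ in $\mathbb R^d$. For continuous functions $A$ and $T$, with $T$ positive and nondecreasing, put

$$Z_t=A_t\beta+W(T_t).$$

Given $(\beta,W)$, let $S_t$ be the Markov chain that starts empty and adds $\ell\notin S_t$ at rate $\lambda_t(q_{S_t,\ell}^\top Z_t)$, where

$$\lambda_t(z)=\frac{m(t)H_t(|z|)^{m(t)-1}}{\delta-t},\qquad
H_t(x)=\frac{\mathbb E\sum_{\ell\notin S_t}\mathbf 1\{|q_{S_t,\ell}^\top Z_t|\le x\}}{\mathbb E(d-|S_t|)}. \tag{3}$$

Here $H_t$ is the distribution function of the inactive scores.

Give $L^2(\Omega;\mathbb R^d)\oplus\mathbb R$ the inner product $\langle(a,x),(b,x')\rangle=(\delta/d)\mathbb E\,a^\top b+xx'$. In this space write $\beta^+=(\beta,\sigma)$ and $P_t=P_{S_t}$. The functions $A,T$ are required to satisfy

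$$\psi_t:=A_t\beta^+-P_tZ_t,\qquad \langle\psi_t,\beta^+\rangle=1,\qquad\|\psi_t\|^2=\rho T_t. \tag{4}$$

Let $f_t=\mathbf 1_{[0,T_t]}\in L^2[0,T_\theta]$. Let $\mathcal H_t$ be the closed span of $\{f_s:s\le t\}$, and $\mathcal H=\mathcal H_\theta$. Define

$$\mathcal Wf=\int f\,dW,\qquad \mathcal Vf_t=\psi_t,\qquad \mathcal K=\mathcal W^*\mathcal V .$$

**Proposition 2.1 (The one-group process is well defined)** Equations (3) and (4) have a unique solution on $[0,\theta]$. The map $\mathcal V$ extends linearly to $\mathcal H$, with $\|\mathcal Vf\|^2=\rho\|f\|^2$. Each $\mathcal H_t$ is invariant under $\mathcal K$, and $\rho+\mathcal K$ has an inverse on $\mathcal H_t$ that is bounded uniformly in $t$.

The training error $\|r\|^2$ of the residual $r$ after $tn$ steps will converge to $1/T_t$. Test error is governed by

$$\eta=(\rho+\mathcal K)^{-1}f_\theta/T_\theta. \tag{5}$$

## 3 FROM ONE SEARCH TO THE ENSEMBLE

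Let $Q$ be an operator on $\mathcal H$ with $\|Q\|\le1$. Take two copies of the one-group process with the same $\beta$. Make their Brownian motions jointly Gaussian, with

$$\mathbb E(\mathcal W^1f)(\mathcal W^2f')^\top=\langle f,Qf'\rangle I_d,$$

and make their chains conditionally independent. Define the operator $\Phi(Q)$ by

$$\langle f_s,\Phi(Q)f_t\rangle=\langle\psi^1_s,\psi^2_t\rangle. \tag{6}$$

**Proposition 3.1 (Unique overlap)** The equation $Q=\Phi(Q)$ has exactly one solution $Q_*$ with $\|Q_*\|\le1$. The iterates of $\Phi$ converge to it in operator norm.

**Theorem 3.2 (Exact ensemble risk)** Under the assumptions of Section 2.1, in probability and uniformly over $1\le B\le\infty$,

$$\mathcal R(\bar\beta_B\mid\mathcal D)\longrightarrow \mathcal R_B:=\frac1B\,\rho\|\eta\|^2+\Big(1-\frac1B\Big)\langle\eta,Q_*\eta\rangle. \tag{7}$$

In particular, one run has limiting risk $\rho\|\eta\|^2$, and the terminal diversity converges to $\langle\eta,(\rho-Q_*)\eta\rangle$.

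As a check, take $d=1$ and $m\equiv1$, and put $\alpha=\theta/\delta$ and $s^2=\delta\mathbb E\beta^2$. The chain is then independent of $(\beta,W)$, so $\mathcal Kf_t=-tf_t$ and $A_t=(\rho-t)T_t$. Equation (6) gives

$$\mathcal R_\infty=\frac{\sigma^2+s^2(1-\alpha)^2}{1-\delta\alpha^2}, \tag{8}$$

which is the formula of LeJeune et al. (2020). For larger budgets the equations involve the whole signal law and the whole selection history.

## 4 SNR AND THE CHOICE OF BUDGET

Take $d=1$, $\rho=1$, $\sigma=1$ and a constant budget $m$, so that $s^2=\delta\mathbb E\beta^2$ is the SNR. Fix $0<\theta_*<\min(1,\delta)$. Let $\mathcal R^*(m)=\inf_{0<\theta\le\theta_*}\mathcal R_\infty$ be the risk of the infinite ensemble with tuned depth.

**Corollary 4.1 (Budget crossover)** In this setting:

(i) Let $\beta=s\beta_0/\sqrt\delta$, where the law of $\beta_0$ is fixed, $\mathbb E\beta_0^2=1$ and $\mathbb E\beta_0^4<\infty$. Let $G$ be standard normal and let $U\in[0,1]$ be the percentile of $|G|$. As $s\to0$,

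$$\mathcal R^*(m)=1+s^2-c_m\frac{s^4}{\delta}+o(s^4),\qquad c_m=\frac{(\mathbb E\,G^2U^{m-1})^2}{\mathbb E\,G^2U^{2m-2}}. \tag{9}$$

The constants satisfy $1=c_1>c_2>\cdots$.

(ii) Fix $s>0$. Let $\beta=\pm s/\sqrt{\delta\pi}$ with probability $\pi/2$ each, and $\beta=0$ otherwise. Then $\mathcal R^*(1)>1$ does not depend on $\pi$, whereas

$$\lim_{m\to\infty}\limsup_{\pi\to0}\mathcal R^*(m)=1.$$

Hence at any SNR there are a sparse signal law and a budget that beats budget one. The same budget loses to budget one when that signal is scaled down far enough.

## 5 DISCUSSION

Theorem 3.2 evaluates single-fit risk and diversity for a recursion in which every decision changes the later scores. It reduces the comparison of bounded schedules, depths and row fractions to deterministic equations, although these generally have no closed-form solution.

The proof needs selection rates that are Lipschitz in the scores, and their Lipschitz constants grow with the budget. We therefore make no claim for budgets that diverge with $p$. Dense covariance, sampling rows with replacement and tree-structured searches are also outside the result.

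## APPENDIX CONTENTS

1. Appendix A proves Propositions 2.1 and 3.1.
2. Appendix B constructs the simulator and extracts exact limiting identities from it.
3. Appendix C proves Theorem 3.2.
4. Appendix D proves Corollary 4.1.

## A PROOFS FOR THE LIMIT EQUATIONS

### A.1 The one-group process

*Proof of Proposition 2.1.* Put $p_t(S)=\Pr(S_t=S\mid\beta,W)$. Define the average over jumps at time $t$ by

$$\mathbb E_t^*F(q)=\frac\delta d\sum_S\sum_{\ell\notin S}\mathbb E\big[p_t(S)\lambda_t(q_{S,\ell}^\top Z_t)F(q_{S,\ell})\big].$$

Given $\beta$, each $q^\top Z_t$ is Gaussian with variance $T_t\ge T_0$. Since $p_t\le1$, the functions $H_t$ and $\lambda_t$ are uniformly Lipschitz.

The quantity $N_t=(\delta/d)\mathbb E|S_t|$ satisfies $N_t'=\mathbb E^*_t1=(\delta-N_t)/(\delta-t)$, so $N_t=t$. Thus $\mathbb E_t^*$ is a probability under which $q^\top Z_t$ has bounded density. In particular $\mathbb E^*_t(q^\top Z_t)^2\ge c$.

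*Differential form.* Let $\tau_t^2=\|\beta^+-P_t\beta\|^2$ and $W_t=W(T_t)$. The constraints in (4) read

$$A_t\tau_t^2-\langle P_tW_t,\beta\rangle=1,\qquad A_t^2\tau_t^2+\|P_tW_t\|^2=\rho T_t.$$

The forward equation for $p_t$ and the independence of Brownian increments give

$$\tau_t^2=\tau_0^2-\int_0^t\mathbb E_s^*(q^\top\beta)^2ds,\qquad
\langle P_tW_t,\beta\rangle=\int_0^t\mathbb E^*_s[(q^\top W_s)(q^\top\beta)]\,ds,$$

$$\|P_tW_t\|^2=\int_0^t\{\mathbb E_s^*(q^\top W_s)^2+T_t-T_s\}\,ds.$$

Hence $A$ and $T$ are Lipschitz. Differentiating shows that the constraints are equivalent to

$$A_t'=\frac{\mathbb E_t^*[(q^\top\beta)(q^\top Z_t)]}{\tau_t^2},\quad
T_t'=\frac{\mathbb E_t^*(q^\top Z_t)^2}{\rho-t},\quad A_0=\tau_0^{-2},\quad T_0=A_0/\rho. \tag{10}$$

*Existence and uniqueness.* Since $T'\ge c$, use $T$ as the time variable. Then $(t,A,p)$ solves an ordinary differential equation in $\mathbb R^2\times L^2(\Omega;\mathbb R^{2^d})$, which preserves probability vectors $p$. Between two such states, the rates differ locally by at most

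$$C\{|\Delta t|+\|\Delta p\|_{L^2}+(1+|\beta|)|\Delta A|\}.$$

With $\mathbb E|\beta|^4<\infty$ and $\tau_t\ge\sigma$, the vector field is locally Lipschitz. Picard's theorem gives a unique local solution. Along it $A^2\sigma^2\le\rho T$, so $T'\le C(A^2+T)\le CT$. The solution therefore stays bounded until $t=\theta$.

*Isometry.* For $s\le t$, the identity $P_t\psi_t=-P_tW_t$ gives

$$\langle\psi_t,\psi_s\rangle=A_s+\langle W_t,P_sZ_s\rangle=A_s+\langle W_s,P_sZ_s\rangle.$$

This does not depend on $t$, so it equals $\|\psi_s\|^2=\rho\langle f_s,f_t\rangle$.

*Invertibility.* The vector $\psi_s$ is independent of later Brownian increments, so $\mathcal K\mathcal H_t\subseteq\mathcal H_t$. Also $\mathcal Kf_0=0$. Let $I$ be a short time interval, and let $f,f'$ be unit vectors supported on $T(I)$. Then

$$\mathcal Vf=\int f\,(\beta^+-P\beta)\,dA-\int fP\,dW-\sum_{\text{jumps}}f\,(\Delta P)Z.$$

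The first term has norm $O(|I|^{1/2})$. The stochastic integral has inner product $\int tff'\,dT$ with $\mathcal Wf'$. The jump sum has norm $O(1)$ by the triangle inequality, and it vanishes outside an event of probability $O(|I|)$. By Hölder's inequality, its inner product with $\mathcal Wf'$ is $O(|I|^{1/4})$.

The diagonal block of $\rho+\mathcal K$ for $I$ is thus multiplication by $\rho-t\ge\rho-\theta$, up to $O(|I|^{1/4})$. Partition $[0,t]$ into a bounded number of short intervals. The operator is then block triangular with uniformly invertible diagonal blocks. □

### A.2 The overlap equation

We use the theorem of Earle & Hamilton (1970). If a holomorphic map sends the open unit ball of a complex Banach space into a concentric ball of smaller radius, then it has a unique fixed point, and all its iterates converge to that point.

*Proof of Proposition 3.1.* The vector $\mathcal Vf_0=A_0\beta^+$ is the same in both copies. By the isometry, $\Phi(Q)f_0=\Phi(Q)^*f_0=\rho f_0$ for every $Q$. It suffices to consider $Q=\rho\oplus Q_0$, with $Q_0$ acting on $f_0^\perp$.

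For $f\perp f_0$, write $\mathcal Vf=a\beta^+-b$, where $a$ is a scalar and $b$ vanishes on $\{S_\theta=\varnothing\}$. The rates are bounded, so this event has conditional probability at least some $\epsilon_0>0$. Conditional Cauchy–Schwarz gives

$$\|\mathbb E(b\mid\beta,W)\|^2\le(1-\epsilon_0)\|b\|^2.$$

Since $\mathcal Vf\perp\beta^+$, we also have $\|b\|\ge\|\mathcal Vf\|$. Therefore $\bar{\mathcal V}f=\mathbb E(\mathcal Vf\mid\beta,W)$ satisfies

$$\|\bar{\mathcal V}f\|^2\le\|\mathcal Vf\|^2-\epsilon_0\|b\|^2\le\rho(1-\epsilon_0)\|f\|^2.$$

By conditional independence, $\bar{\mathcal V}$ may replace $\mathcal V$ in (6). Expand it in Wiener chaoses $\bar{\mathcal V}_k$ of the increments after $T_0$. The $f_0^\perp$ block of $\Phi(Q)$ becomes

$$\sum_{k\ge0}\bar{\mathcal V}_k^*\{\Gamma\otimes(Q_0\otimes I_d)^{\otimes k}\}\bar{\mathcal V}_k .$$

Here $\Gamma$ is the fixed contraction that couples the two copies of $(\beta,W(T_0))$. This series is holomorphic on the open unit ball of complex operators. On the closed ball its norm is at most $\rho(1-\epsilon_0)<1$. The cited theorem applies, and the fixed point is real because iterates from a real operator are real. □

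## B A SIMULATOR WITH SHORT ADVICE

Consider two runs $a=1,2$, and drop the index when possible. Let $D$ be the diagonal row mask. After $k$ steps, let $\Pi$ project onto the span of the active directions in $\mathbb R^{p+1}$. Let $\Pi^+$ project onto that span enlarged by $\beta^+$. Put

$$e=\beta^+-\hat\beta,\qquad r=DXe,\qquad v=r/\|r\|^2 .$$

A subscript $t$ means step $\lfloor tn\rfloor$. Nested least squares gives

$$\Pi_tX^\top v_t=0,\qquad\langle v_t,X\beta^+\rangle=1,\qquad\langle v_s,v_t\rangle=\|v_{s\wedge t}\|^2. \tag{11}$$

Each inactive feature has a Euclidean unit direction $q$, namely $q_{S,\ell}$ placed in its group. The run maximizes $|q^\top X^\top r|/|P^\perp DXq|$ over the sampled features, where $P^\perp$ projects off the active features on its rows.

### B.1 Preliminary estimates

**Lemma B.1**

(i) With probability tending to one, $\|X\|_{\rm op}\le C$, and $\|DX\alpha\|\ge c\|\alpha\|$ on the range of $\Pi^+$. This holds simultaneously for all row samples and all active sets of size at most $K$.

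(ii) Uniformly in $k<l\le K$, $\|r_k-r_l\|^2\le O_P(1)\sqrt{(l-k)/n}$.

(iii) Let $q,q'$ be the directions of two distinct uniformly random inactive features at step $k$. Uniformly in $k$, we have $q^\top X^\top r_k=O_P(1)$, $|P^\perp DXq|^2=\rho-k/n+o_P(1)$, and

$$\Pr\big\{\big||q^\top X^\top r_k|-|q'^\top X^\top r_k|\big|\le x\big\}\le Cx+o(1).$$

*Proof.* Condition on signals with $\sum_j|\beta_j|^4\le Cn$, an event of probability tending to one.

(i) The operator norm bound is standard. For a fixed Euclidean unit vector, $\Pr(|DX\alpha|\le2c)\le(Cc)^{\lfloor\rho n\rfloor}$. Each relevant unit sphere has a $(c/C)$-net of size $(C'/c)^{K+1}$, and there are at most $2^{n+p}$ choices of rows and features. Since $\theta<\rho$, the union bound tends to zero for small $c$. On this event $\|r_k\|\ge c\sigma$ and $\|e_k\|\le C$.

(iii) The two features lie in different groups except with probability $O(1/n)$. Fix those groups and their active subsets at step $k$. Let $E$ be the part of the two groups orthogonal to these subsets.

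On the event that these are the active subsets, the run agrees through step $k$ with a modified run that never chooses the other features of the two groups. The modified run stops if it is offered nothing else. It depends on the observed design only through the component orthogonal to $E$.

Condition on that component, on $y$ and on the sampling randomness. Let $w$ be $y$ minus the signal carried by that component. The rows of $XP_E$ are then independent Gaussians, with means and covariance

$$\frac{w_iP_E\beta^+}{n\sigma^2+|P_E\beta^+|^2}\qquad\text{and}\qquad n^{-1}\{P_E+o(1)\}.$$

For the modified residual, $P_EX^\top r_k$ is therefore Gaussian with covariance $\|r_k\|^2\{P_E+o(1)\}$. Its mean has size at most $|P_E\beta^+|\,\|w\|\,\|y\|/\sigma^2$. Similarly, $|P^\perp DXq|^2$ equals $\chi^2_{\lfloor\rho n\rfloor-k}/n$ up to $o_P(1)$.

Sum over the at most $4^d$ pairs of subsets and average over groups. This proves (iii) and also gives $\mathbb E(q^\top X^\top r_k)^4\le C$.

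(ii) The selected feature is one of boundedly many sampled features, so its score $z_k=q^\top X^\top r_k$ has $\mathbb Ez_k^4\le C$. By (i),

$$\|r_k-r_l\|^2\le \frac Cn\sum_{k\le i<l}z_i^2.$$

Cauchy–Schwarz completes the proof. □

### B.2 The simulator

Fix a power of two $N$ and grid times $t_i=i\theta/N$. Call a time *dyadic* if it lies on one of these grids. The simulator knows $\beta^+$ and the row samples. It accesses $X$ only through *right queries* $X\alpha$ and *left queries* $X^\top u$. It completes run 1 before starting run 2.

At each grid time it takes $N$ gradient steps, from zero and with a small fixed step size, for least squares on its active set. It obtains an error vector $\tilde e$ and a residual $\tilde r=DX\tilde e$, and stores $X^\top\tilde r$. Until the next grid time it proposes the sampled feature with the largest stored score $|q^\top X^\top\tilde r|$. Feature samples are encoded as independent uniform sets of positions in the inactive list, and are shared with the true runs.

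An *advice string* lists steps at which the proposal is overridden, together with the sampled feature to use instead. The *true advice* makes the simulator reproduce both true sequences of active sets.

With the true advice, Lemma B.1(i) and (ii) give $\max_k\|\tilde r-r_k\|\to0$ in probability as $n\to\infty$ and then $N\to\infty$. Stored and true scores are thus close in mean square. By (iii), the sampled scores are rarely nearly tied, and their denominators agree asymptotically. In the same order of limits,

$$n^{-1}\#\{\text{overrides in the true advice}\}\xrightarrow{P}0. \tag{12}$$

Finally, the simulator adds right queries until their span is invariant under every $\Pi^a_{t_i}$. These projections act groupwise and there are boundedly many group histories. The total number of queries is therefore at most some $L=L(N)$.

Let $\mathcal A$ and $\mathcal U$ be the spans of the right and left queries. Orthonormalize each type in order, obtaining $\alpha_k$ and $u_k$. Define $h\alpha_k$ as $X\alpha_k$ projected off the earlier left queries. Define $gu_k$ as $X^\top u_k$ projected off the earlier right queries. Extend $h$ and $g$ linearly, and by zero on $\mathcal A^\perp$ and $\mathcal U^\perp$. Then

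$$X\alpha=h\alpha+g^*\alpha\quad(\alpha\in\mathcal A),\qquad X^\top u=gu+h^*u\quad(u\in\mathcal U). \tag{13}$$

Indeed, $\langle gu_l,\alpha_k\rangle$ equals $\langle u_l,X\alpha_k\rangle$ if $u_l$ precedes $\alpha_k$, and is zero otherwise. The second identity is symmetric.

A *test* is a bounded Lipschitz function $F_j=F(\beta_j,(gu^{(1)})_j,\dots,(gu^{(i)})_j)$, where the $u^{(\cdot)}$ range over the unit ball of $\mathcal U$. Consider three properties, the last two uniformly over those vectors.

(a) $g^*g\approx\delta P_{\mathcal U}$, and $h^*Dh\approx n^{-1}\operatorname{tr}(D)P_{\mathcal A}$ for $D\in\{I,D_1,D_2,D_1D_2\}$.

(b) The average of $F_j$ over groups is close to its expectation when $u\mapsto(gu)_j$ is a centered Gaussian field, independent of $\beta_j$, with covariance $\langle u,u'\rangle I_d$.

(c) Let $S_j^a$ be the active subset of group $j$. Up to a given dyadic time, the change in $n^{-1}\sum_jF_j\mathbf 1\{S^a_j=S\}$ is close to the sum of its expected one-step changes. These are computed as if the inactive feature at stored-score percentile $U$ were selected with probability $mU^{m-1}/(p-k)$. For $a=2$, the test may also depend on $S_j^1$ at finitely many dyadic times.

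**Lemma B.2 (Gaussian identities survive the advice)** Fix $\epsilon>0$ and finitely many tests and dyadic times. For all large $N$ and then all large $n$, the simulator with the true advice satisfies (a)–(c) within $\epsilon$, with probability at least $1-\epsilon$.

*Proof.* First fix a deterministic advice string with at most $\epsilon'n$ overrides.

Given the earlier answers, the signals and the sampling randomness, the part of $X$ orthogonal to the earlier queries on both sides is a fresh Gaussian matrix. Thus each $gu_k$ and $h\alpha_k$ is a standard Gaussian vector projected off at most $L$ dimensions. Complete these vectors with independent Gaussians in the missing dimensions.

The completed vectors are mutually independent, and independent of the signals and samples. The added parts have total squared Euclidean length dominated by $\chi^2_{L^2}$. They change $g$ and $h$ by more than a given small constant in operator norm with probability at most $C_Le^{-cn}$.

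Work with the completed vectors, and parametrize elements of $\mathcal U$ and $\mathcal A$ by coefficients in $\mathbb R^L$. For fixed coefficients, Bernstein's inequality gives (a) and Hoeffding's inequality gives (b).

For (c), condition on all completed vectors, the signals and the row samples, and also on run 1 if $a=2$. By (13), the execution is a nonanticipating function of the remaining feature samples. With $p_k=p-k$, the inactive feature of stored rank $i$ is proposed with probability

$$\binom{p_k-i}{m-1}\Big/\binom{p_k}{m}=\frac{m(1-i/p_k)^{m-1}+O(1/n)}{p_k}.$$

Azuma's inequality gives (c) for the proposals. Overrides add an error $O(\epsilon')$.

Each of these bounds has the form $Ce^{-cn}$, with $c$ depending on $\epsilon$ and the tests **but not on $L$**. On event (a), all the averages are Lipschitz in the coefficients. A finite net therefore makes the bounds uniform, at the cost of a prefactor $C_L$.

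There are at most $\sum_{i\le\epsilon'n}\binom{2K}{i}(\max m)^i$ advice strings. Choose $\epsilon'$ small enough, independently of $N$, that this count is at most $e^{cn/2}$ and the override error is at most $\epsilon/2$. A union bound covers all such strings. By (12), the true advice is among them with high probability once $N$ is large. □

### B.3 Passing to the limit

Suppose that one of the convergence claims in Appendix C fails. Lemmas B.1 and B.2 then let us choose a deterministic sequence of outcomes on which it fails, with $n,N\to\infty$. We can require that the bounds in Lemma B.1(i) and (ii) hold with fixed constants, and that all approximation errors vanish for a countable dense set of tests. It suffices to prove the claim along a subsequence of any such sequence.

Start from the sequences $\beta^+,v^a_t,e^a_t$ for dyadic $t$, and the signal part of $\beta^+$. Close this family under rational linear combinations and the operators $X,g,h$, their adjoints, $D_a,\Pi^a_t,P_{\mathcal U},P_{\mathcal A}$. Pass to a subsequence along which all inner products converge, as do all joint empirical laws of group coordinates and entry times.

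Completion gives row and column Hilbert spaces on which these operators act. We keep the same notation. Equations (11) and (13) and the bounds in Lemma B.1(i) persist. Moreover, $v_t\in\mathcal U$ is continuous in $t$, we have $\beta^+,e_t\in\mathcal A$ and $\Pi_t\mathcal A\subseteq\mathcal A$, and on $\mathcal A$

$$h^*h=I,\qquad h^*D_ah=\rho I,\qquad h^*D_1D_2h=\rho^2I. \tag{14}$$

The empirical laws give a probability space carrying set-valued processes $S^a_t$, and a random vector $[\alpha]\in\mathbb R^d$ for each column vector $\alpha$. By Fatou's lemma, $\alpha\mapsto[\alpha]$ is a linear contraction for the norm of Section 2.2. By (b), $u\mapsto[gu]$ is a centered Gaussian field independent of $\beta$, with covariance $\langle u,u'\rangle I_d$.

The contraction preserves the norm of $gu$, by (a), and of the signal, by the law of large numbers. It then also preserves the norms of their images under $\Pi_t$, since it contracts both orthogonal components. A contraction that preserves the norm of a vector preserves every inner product with that vector. We may therefore identify these vectors with their random versions. The noise coordinate of $\beta^+$ is orthogonal to all of them and has norm $\sigma$.

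Let $\mathcal G_1$ be generated by $\beta$ and the field $g$. Let $\mathcal G_2$ also include the path $S^1$. Put $z_t=X^\top v_t$.

Suppose that at each time the inactive scores $|q^\top[z_t]|$ of run $a$ have a continuous distribution function. Define $\lambda_t$ from that function as in (3). Stored-score percentiles then converge, so (c) and bounded convergence give

$$\frac{d}{dt}\Pr(S_t^a=S\mid\mathcal G_a)=\mathbb E\Big[\sum_{\ell\notin S^a_t}\lambda_t(q_{S^a_t,\ell}^\top[z_t])\big(\mathbf 1_{\{S^a_t\cup\{\ell\}=S\}}-\mathbf 1_{\{S^a_t=S\}}\big)\Bigm|\mathcal G_a\Big], \tag{15}$$

understood in integrated form.

## C PROOF OF THE EXACT RISK FORMULA

### C.1 The first run

Up to grid time $t$, every right query of run 1 lies in the range of $\Pi_t^+$. Every left query has the form

$$DX\alpha=Dh\alpha+Dg^*\alpha,$$

where $g^*\alpha$ is a combination of earlier left queries. By induction, every left query lies in $Dh(\Pi_t^+\mathcal A)$. Taking limits and using (14),

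$$v_t=\rho^{-1}Dh\psi_t,\qquad\psi_t:=h^*v_t\in\Pi^+_t\mathcal A. \tag{16}$$

Thus $(I-\Pi_t)\psi_t=A_t(I-\Pi_t)\beta^+$ for a scalar $A_t$. Reading off the noise coordinate shows that $A_t$ is continuous. Equations (11) and (13) give $\Pi_t\psi_t=-\Pi_tgv_t$. With $Z_t=A_t\beta+gv_t$, it follows that

$$\psi_t=A_t\beta^+-\Pi_tZ_t,\qquad[z_t]=(I-P_t)Z_t.$$

By (11), $gv_t$ is a Brownian motion with clock $T_t=\|v_t\|^2$. The scores have no atoms, so (15) applies and is the forward equation of (3). Finally, (14) gives $\|\psi_t\|^2=\rho T_t$, and

$$\langle\psi_t,\beta^+\rangle=\langle z_t-gv_t,\beta^+\rangle=1.$$

Proposition 2.1 now identifies $A$, $T$ and $H$. Hence, in probability at every dyadic time, $\|v_t\|^2\to T_t$, $\|(I-\Pi_t)\beta^+\|\to\tau_t$, and the inactive score distribution converges to $H_t$.

These statements do not involve the simulator, so by symmetry they hold for run 2. We include them among the requirements on the sequence of outcomes.

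### C.2 The second run

The induction above fails for run 2, because $g^*\alpha$ could contain left queries of run 1. We prove that (16) nevertheless holds.

All objects now refer to run 2, and $A,T,\lambda,\mathcal K$ are those of Proposition 2.1. Identify $f_t$ with $v_t$, so that $\mathcal H\subseteq\mathcal U$. For dyadic $t$ define

$$Z_t=A_t\beta+gv_t,\qquad\psi_t=A_t\beta^+-\Pi_tZ_t,\qquad x_t=v_t-\rho^{-1}Dh\psi_t .$$

Here $\psi_t\in\Pi_t^+\mathcal A$, because $\Pi_tgv_t=-\Pi_th^*v_t$. The discrepancy $x_t$ extends continuously to all times. Put $\Delta_t=\int_0^t\|x_s\|\,ds$. We must show that $x\equiv0$.

*Step 1: the selection law is nearly correct.* By (13) and (14),

$$z_t=gv_t+\psi_t+h^*x_t.$$

Each inactive score thus differs from $q^\top Z_t$ by at most $|[h^*x_t]|$. The rates are bounded and Lipschitz. Compare (15) with the forward equation driven by $Z$ and apply Gronwall's inequality. The two conditional laws of $S_t$ differ by $O(\Delta_t)$ in $L^2$.

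The vectors $\beta$, $Z_t$ and $gu$ have bounded fourth moments, uniformly over $\|u\|\le1$. Hölder's inequality yields

$$g^*\psi_t=\mathcal Kv_t+O(\Delta_t),\qquad\langle\psi_t,\beta^+\rangle=1+O(\Delta_t). \tag{17}$$

For the first identity we used that $gu$ is independent of $(\beta,Z)$ when $u\perp\mathcal H$.

By (11), $\Pi_th^*x_t=0$ and $\langle h^*x_t,\beta^+\rangle=O(\Delta_t)$. Since $\|(I-\Pi_t)\beta^+\|\ge\sigma$,

$$\Pi_t^+h^*x_t=O(\Delta_t). \tag{18}$$

*Step 2: a linear equation for the discrepancy.* Equations (13) and (17) give

$$DX\psi_t=\rho(v_t-x_t)+\mathcal Kv_t+O(\Delta_t). \tag{19}$$

The space $DX\Pi^+_t\mathcal A$ is closed by Lemma B.1(i). It contains $v_s$ for all $s\le t$, and hence contains $\mathcal Kv_t$. So $x_t=DX\omega+O(\Delta_t)$ for some $\omega\in\Pi_t^+\mathcal A$. Substituting into (18),

$$\rho\omega+\Pi_t^+h^*Dg^*\omega=O(\Delta_t). \tag{20}$$

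Define $M_t=g^*\Pi_t^+h^*D$ on $\mathcal U$. Applying $g^*$ to (20) gives $(\rho+M_t)g^*\omega=O(\Delta_t)$. If $\rho+M_t$ has a bounded inverse, then $g^*\omega=O(\Delta_t)$, and (20) gives $\omega=O(\Delta_t)$. Thus

$$\|(\rho+M_t)^{-1}\|\le C\quad\Longrightarrow\quad\|x_t\|\le C'\Delta_t. \tag{21}$$

*Step 3: invertibility.* We have $x_0=0$, because $g^*\beta^+=0$ and $A_0=\rho T_0$. Suppose that $x_s=0$ for all $s\le t_1$, with $t_1$ dyadic. Then

$$M_{t_1}v_s=g^*\psi_s=\mathcal Kv_s\qquad(s\le t_1).$$

So $\mathcal H_{t_1}$ is invariant under $M_{t_1}$, and Proposition 2.1 bounds the inverse of $\rho+M_{t_1}$ there.

For $u\in\mathcal U$ orthogonal to $\mathcal H_{t_1}$, the vector $gu$ is independent of $(\beta,S_{t_1})$. It is therefore orthogonal to $(I-\Pi_{t_1})\beta^+$, and

$$\|\Pi^+_{t_1}gu\|^2=\frac\delta d\,\mathbb E|S_{t_1}|\,\|u\|^2=t_1\|u\|^2.$$

Also $\|h^*D\|\le\sqrt\rho$. The compression of $M_{t_1}$ to the orthogonal complement of $\mathcal H_{t_1}$ thus has norm at most $\sqrt{\theta\rho}<\rho$. Hence $\rho+M_{t_1}$ is block triangular, with an inverse bounded independently of $t_1$.

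*Step 4: continuation.* The rates in (15) are bounded. For dyadic $t\ge t_1$, it follows that

$$\|(\Pi_t-\Pi_{t_1})gu\|^2\le C(t-t_1)\|u\|^2,\qquad \|(\Pi_t-\Pi_{t_1})\beta^+\|^2\le C(t-t_1).$$

Consequently $\|M_t-M_{t_1}\|\le C\sqrt{t-t_1}$. So (21) applies on an interval after $t_1$ whose length does not depend on $t_1$. Gronwall's inequality gives $x=0$ there. Finitely many repetitions give $x\equiv0$ on $[0,\theta]$.

### C.3 Overlap and risk

*Proof of Theorem 3.2.* Both runs satisfy (16), so (14) gives

$$\langle v^1_s,v^2_t\rangle=\rho^{-2}\langle\psi_s^1,h^*D_1D_2h\psi^2_t\rangle=\langle\psi_s^1,\psi_t^2\rangle.$$

Define a contraction $Q$ by $\langle f_s,Qf_t\rangle=\langle v_s^1,v_t^2\rangle$. The fields $gv^1$ and $gv^2$ are jointly Gaussian with cross-covariance $Q$. Since $\mathcal G_2$ includes run 1, (15) shows that $S^1_s$ and $S_t^2$ are conditionally independent given $\beta$ and the fields. The last display therefore says that $Q=\Phi(Q)$, and so $Q=Q_*$.

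Let $\mathcal V^a$ send $f_t$ to $\psi_t^a$. By (16), it multiplies squared norms by $\rho$. Equation (19) holds without error terms for both runs. Extending it linearly and using (5),

$$D_aX\mathcal V^a\eta=v^a_\theta/T_\theta=D_aXe^a_\theta .$$

The operator $D_aX$ is injective on the range of that run's $\Pi^+_\theta$, so $e^a_\theta=\mathcal V^a\eta$. We conclude that, in probability,

$$\|e^1_\theta\|^2\to\rho\|\eta\|^2,\qquad\langle e_\theta^1,e_\theta^2\rangle\to\langle\eta,Q_*\eta\rangle.$$

The event in Lemma B.1(i) depends only on $\mathcal D$ and bounds these quantities for every run. Their conditional expectations therefore have the same limits. Expanding the square gives

$$\mathcal R(\bar\beta_B\mid\mathcal D)=B^{-1}\mathbb E(\|e_\theta^1\|^2\mid\mathcal D)+(1-B^{-1})\mathbb E(\langle e^1_\theta,e^2_\theta\rangle\mid\mathcal D),$$

which proves (7). □

## D PROOF OF THE BUDGET CROSSOVER

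*Proof of Corollary 4.1(i).* All constants are uniform over $s\le1$ and $\theta\le\theta_*$. Put $p_t=\exp\{-\int_0^t\lambda_u(Z_u)\,du\}$. Gaussian integration by parts gives

$$\mathcal Kf_t=-tf_t-\int_0^t\delta\,\mathbb E[Z_tp_t\lambda_u'(Z_u)]\,f_u\,du.$$

The kernel is bounded. Solving this Volterra equation yields $\eta=\int f_u\,\mu(du)$, where $\mu$ consists of an atom $1/\{(1-\theta)T_\theta\}$ at $\theta$ and a bounded density.

By Appendix C.3, $\mathcal V\eta$ has noise coordinate one. The limiting fitted coefficient $\beta^+-\mathcal V\eta$ therefore has conditional mean

$$\bar b=\int(1-p_u)Z_u\,\mu(du)$$

given $(\beta,W)$. Hence

$$1+s^2-\mathcal R_\infty=2\delta\,\mathbb E[\beta\bar b]-\delta\,\mathbb E[\bar b^1\bar b^2]. \tag{22}$$

By (10), $A_t=\langle a,f_t\rangle$ for some $a\in\mathcal H$ of bounded norm. Let $\mathbb E_0$ denote expectation with $\beta$ set to zero. The functional $\bar b$ is odd in $Z$, and $1-p_u\le C\theta$. Use the Cameron–Martin formula for $|\beta|\le1$ and a direct bound otherwise. This gives

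$$\mathbb E(\bar b\mid\beta)=\beta\,\mathbb E_0[\bar b\,\mathcal Wa]+O(\theta\beta^2).$$

In particular, the first term of (22) is $O(\theta s^2)$.

The second term of (22) is the limit of $\|\bar\beta_\infty\|^2$. We have

$$\|\bar\beta_\infty\|^2\ge c\langle X\bar\beta_\infty,y\rangle^2,\qquad \langle X\bar\beta_\infty,y\rangle\to T_0^{-1}-T_\theta^{-1}\ge c\theta.$$

So (22) can be positive only when $\theta\le Cs^2$.

As $\theta,s\to0$, we have $\mathcal Wa\to G$ and $\bar b/\theta\to mGU^{m-1}/\delta$ in $L^2$, where $G=W(T_0)/\sqrt{T_0}$. This variable is common to both copies because $\rho=1$. Thus (22) equals

$$\delta^{-1}\big\{2\theta s^2m\,\mathbb EG^2U^{m-1}-\theta^2m^2\,\mathbb EG^2U^{2m-2}\big\}+o(\theta s^2+\theta^2).$$

Maximizing over $\theta$ gives (9). Finally, $\Lambda(k)=\log\mathbb EG^2U^k$ is strictly convex. Hence $\log c_{k+1}=2\Lambda(k)-\Lambda(2k)$ is strictly decreasing. □

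*Proof of Corollary 4.1(ii).* The claim for $m=1$ follows from (8).

Fix $m$ and $\theta$. The bound $T'\le CT$ from Appendix A.1 is uniform in $\pi$. While $A\ge0$, (10) gives $A'\ge-C\,\mathbb E|\beta|\ge-C\sqrt\pi$. Hence $A_t\ge A_0/2$ for small $\pi$.

As $\pi\to0$, the percentile of a nonzero coefficient's score therefore tends to one, and its selection rate tends to $m/(\delta-t)$. It follows that

$$\tau_\theta^2\to1+s^2(1-\theta/\delta)^m.$$

Least squares gives $\|Xe_\theta\|\le\|X(I-\Pi_\theta)\beta^+\|$. With probability tending to one, both $e_\theta$ and $(I-\Pi_\theta)\beta^+$ have at most $(\theta+2\delta\pi)n$ nonzero coordinates.

For each $\epsilon>0$ there is $c>0$ such that, with probability tending to one, $X$ preserves the squared norm of every $cn$-sparse vector within a factor $1\pm\epsilon$ (Candès & Tao, 2005). For small $\theta$ and $\pi$, this gives

$$\mathcal R_\infty\le\mathcal R_1\le\frac{1+\epsilon}{1-\epsilon}\,\tau_\theta^2.$$

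Take $\theta=m^{-1/2}$, let $\pi\to0$, and then let $m\to\infty$. Every risk is at least the noise variance one, so the limit follows. □
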